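# A Round-Optimal Zeroth-order Gradient Method for Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)=\mathbb E[\tilde f(x,\xi)]$ be a Lipschitz function of $n$ variables, to be minimized over a closed convex set from sampled function values. Marrinan, Shanbhag, and Yousefian bring the expected residual of the $\eta$-smoothed problem below $\epsilon$ with $\mathcal O(n^{3/2}\eta^{-2}\epsilon^{-4})$ evaluations, drawn in $\mathcal O(n^{1/2}\eta^{-1}\epsilon^{-2})$ successive sampling rounds. Later work on this residual lowered the number of evaluations but not the number of rounds. We obtain two sets of results. (I) A multilevel zeroth-order gradient method (**MLG-ZO**) needs only $\mathcal O(n^{1/2}\eta^{-1}\epsilon^{-1})$ rounds. It simultaneously attains the best known bounds of $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ evaluations and $\mathcal O(n^{1/2}\eta^{-1}\epsilon^{-2})$ projections, with no logarithmic loss. (II) We prove lower bounds for all randomized methods, valid when $n$ and $1/\epsilon$ exceed polylogarithmic thresholds. (a) For sufficiently large batches of $Q$ evaluations, the optimal number of rounds is $\Theta(\sqrt{n/\ln Q}\,\eta^{-1}\epsilon^{-1})$, and MLG-ZO attains it. (b) Its number of projections is optimal up to a polylogarithmic factor.

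## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\xi)],\tag{1.1}$$
in which $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $\tilde f(\cdot,\xi)$ is Lipschitz but need not be smooth or convex. An *oracle call* takes two points, draws a fresh $\xi$, and returns the values of $\tilde f(\cdot,\xi)$ at both. A *round* is a batch of calls, all chosen before any is answered. When evaluations are expensive and can run in parallel, the number of rounds governs the elapsed time.

The target is a point at which the projected-gradient residual of the spherical smoothing $f_\eta$ has norm at most $\epsilon$. Four lines of research bear on this task.

*(a) Stationarity of the smoothed problem.* Unconstrained rates were obtained in [3, 4]. For (1.1), the main theorem on the method VRG-ZO of Marrinan, Shanbhag, and Yousefian [1] gives the first row of Table 1. Liu, Chen, Luo, and Low [5] reached $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ evaluations on compact sets, and Chen, Yu, and Huang [6] extended this to composite problems. All these methods draw a new batch before every step.

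*(b) Goldstein stationarity.* The criterion of [2] asks only that *some* convex combination of nearby gradients be small. It is weaker than stationarity of $f_\eta$, and can be met with a number of evaluations linear in $n$ [7]. Constrained and composite problems are treated in [8, 9]. In particular, Buzaglo and Kornowski [8] use $\tilde{\mathcal O}(n\eta^{-1}\epsilon^{-3})$ evaluations in $\tilde{\mathcal O}(\eta^{-1}\epsilon^{-3})$ rounds. Such guarantees do not bound the residual studied in [1] and here.

*(c) Reuse of samples.* In parallel convex optimization, Bubeck et al. [10] and Carmon et al. [11] reweight one batch of subgradients to estimate the gradient of a Gaussian smoothing at nearby points. We borrow this idea. We also use multilevel Monte Carlo [12, 13] and truncation of heavy-tailed summands in the spirit of [14].

*(d) Lower bounds.* Arguments in which each round reveals one hidden vector go back to Nemirovski [15]; see [16, 17] for stationary points. Recursively nested hard instances appear in fixed dimension in [18]. An $\Omega(\epsilon^{-2})$ bound on projections for smooth objectives is given in [19]. Our hard objectives must in addition be spherical smoothings of Lipschitz functions, and the bounds must capture the dependence on $n$ and $\eta$.

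**Table 1.** Orders of complexity for the smoothed residual, with the Lipschitz constant and initial gap suppressed.

| Method | Rounds | Projections | Evaluations |
|---|---|---|---|
| VRG-ZO [1] | $n^{1/2}\eta^{-1}\epsilon^{-2}$ | $n^{1/2}\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-2}\epsilon^{-4}$ |
| [6, Thm. 2] | $n^{1/2}\eta^{-1}\epsilon^{-2}$ | $n^{1/2}\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-4}$ |
| [6, Thm. 3] | $n\eta^{-1}\epsilon^{-2}$ | $n\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-3}$ |
| **MLG-ZO** (Thm. 3.5) | $n^{1/2}\eta^{-1}\epsilon^{-1}$ | $n^{1/2}\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-3}$ |
| **Lower bounds** (Thms. 4.3, 4.5) | $(n/\ln Q)^{1/2}\eta^{-1}\epsilon^{-1}$ | $n^{1/2}\eta^{-1}\epsilon^{-2}/\mathrm{polylog}$ | — |

*Motivation.* Near stationarity, a projected step is much shorter than the distance $\eta/\sqrt n$ over which the smoothing distribution changes appreciably. One batch should therefore be able to serve many steps. There are two obstacles. First, function values determine $\nabla f_\eta(x)$ through an integral over a sphere centered at $x$. For $n\ge2$, different centers give mutually singular measures, so there are no importance weights. Second, later iterates depend on the batch, so the estimate must be accurate uniformly over a ball.

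> **Goal.** *Determine how many sampling rounds are needed to make the smoothed residual small, and reduce their number without extra evaluations or projections.*

*Outline and contributions.* Section 2 collects facts on smoothing and residuals. Sections 3 and 4 contain the following results, and Section 5 concludes.

(A) **The MLG-ZO scheme.** A batch of $\mathcal O(nL_0^2/\epsilon^2)$ calls is the usual price of a single gradient estimate. We show that it suffices to estimate $\nabla f_\eta$ uniformly on a ball of radius proportional to $\eta/\sqrt n$. This saves a factor of order $L_0/\epsilon$ in rounds.

(B) **Lower bounds.** One recursive construction shows that the trade-off between rounds and large batch sizes is tight up to a constant. It also shows that a comparable saving in projections is impossible.

**Notation.** $\mathbb B$ and $\mathbb S$ are the Euclidean unit ball and sphere, and $u$ and $v$ are uniform on them, respectively. $\Pi_{\mathcal X}$ and $\mathcal N_{\mathcal X}$ are the projection and the normal cone. For a random variable $Y$, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change between occurrences. Constants are not optimized.

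## 2. Stationarity and smoothing

**Lemma 2.1 (Concentration).**

(i) For $a\in\mathbb R^n$, both $\mathbb Ee^{\langle a,v\rangle}$ and $\mathbb Ee^{\langle a,u\rangle}$ are at most $e^{\|a\|^2/(2n)}$.

(ii) If $h$ is $L$-Lipschitz on $\mathbb S$, then $\|h(v)-\mathbb Eh(v)\|_8\le CL/\sqrt n$.

(iii) A fixed block of $d$ coordinates of $u$ has norm above $6\sqrt{d/n}$ with probability at most $e^{-d}$.

*Proof.* Part (i) holds because the even moments of $\langle a,v\rangle$ and $\langle a,u\rangle$ are at most those of a centered Gaussian with variance $\|a\|^2/n$. Part (ii) follows by integrating Lévy's inequality [20, Ch. 3]. For (iii), apply (i) on a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. This gives the bound $5^de^{-9d/2}\le e^{-d}$. ∎

For a Lipschitz function $h$, let $h_\eta(x)\triangleq\mathbb E[h(x+\eta u)]$. A function given only on a subset is first extended to $\mathbb R^n$ with the same Lipschitz constant.

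**Lemma 2.2 (Spherical smoothing).** The function $h_\eta$ is $C^1$, and

(i) $\nabla h_\eta(x)=\mathbb E[\nabla h(x+\eta u)]=\frac n\eta\mathbb E[h(x+\eta v)v]$;

(ii) $\|\nabla h_\eta(x)-\nabla h_\eta(y)\|\le\frac{\sqrt n}{\eta}\sup_{z\in\mathbb S}|h(x+\eta z)-h(y+\eta z)|$.

*Proof.* Part (i) follows by differentiating under the integral and applying the divergence theorem. Part (ii) follows from (i), since $\mathbb E|\langle a,v\rangle|\le n^{-1/2}$ for unit $a$. ∎

Thus, if $f$ is $L_0$-Lipschitz, $\nabla f_\eta$ has Lipschitz constant $L_\eta\triangleq\sqrt nL_0/\eta$. Throughout, $\gamma\triangleq1/(2L_\eta)$ is the stepsize used in [1].

**Definition 2.3 (Residuals).** For $\beta>0$, let
$$G_{\eta,\beta}(x)\triangleq\beta\big(x-\Pi_{\mathcal X}[x-\beta^{-1}\nabla f_\eta(x)]\big).$$
For $x\in\mathcal X$, let $S_\eta(x)\triangleq\operatorname{dist}(0,\nabla f_\eta(x)+\mathcal N_{\mathcal X}(x))$.

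The criterion of [1] is $\mathbb E\|G_{\eta,1/\gamma}(x)\|\le\epsilon$. Our lower bounds use this criterion, and our upper bounds use the stronger one based on $S_\eta$.

**Lemma 2.4 (Comparison of residuals).** Let $f$ be $L_0$-Lipschitz.

(i) $\|G_{\eta,\beta}(x)\|\le S_\eta(x)$ for all $x\in\mathcal X$ and $\beta>0$.

(ii) If $x^+=\Pi_{\mathcal X}[x-\gamma g]$, then $S_\eta(x^+)\le\frac3{2\gamma}\|x-x^+\|+\|g-\nabla f_\eta(x)\|$.

(iii) If $e\ne0$ is tangent to $\mathcal X$ at $x$, then $S_\eta(x)\ge-\langle\nabla f_\eta(x),e\rangle/\|e\|$.

*Proof.* For $z\in\mathcal N_{\mathcal X}(x)$ we have $x=\Pi_{\mathcal X}[x+z/\beta]$, so nonexpansiveness gives (i). Also $\langle z,e\rangle\le0$, which gives (iii). For (ii), use $(x-x^+)/\gamma-g\in\mathcal N_{\mathcal X}(x^+)$ and $L_\eta=1/(2\gamma)$. ∎

## 3. A multilevel zeroth-order gradient method

### 3.1. Preliminaries

**Assumption 3.1 (Problem properties).**

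(i) On $\mathcal X+\eta_0\mathbb B$, the function $\tilde f(\cdot,\xi)$ has mean $f$ and is $\tilde L_0(\xi)$-Lipschitz, where $\mathbb E[\tilde L_0(\xi)^2]\le L_0^2$.

(ii) $\mathcal X$ is closed and convex, and $x_0\in\mathcal X$.

(iii) $0<\eta\le\frac45\eta_0$ and $f_\eta(x_0)-\inf_{\mathcal X}f_\eta\le\Delta$.

This is the setting of [1], apart from the factor $\frac45$, which is discussed in Remark 3.6. One may take $\Delta=f(x_0)-\inf_{\mathcal X}f+2L_0\eta$.

Fix $\kappa\in[\frac14,\frac14\sqrt n]$ and let $r\triangleq\kappa/\sqrt n\le\frac14$. We write $C_\kappa$ for any quantity of the form $Ce^{C\kappa^2}$. We will build a model of $\nabla f_\eta$ on the ball of radius $r\eta$ around a point $x\in\mathcal X$. Replacing $\tilde f(z,\xi)$ by $\tilde f(x+\eta z,\xi)/\eta$, **we assume in this subsection that $x=0$ and $\eta=1$.**

For $\|w\|\le r$, the ray from the origin in direction $v$ meets the sphere $w+\mathbb S$ at $t(w,v)v$, where
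$$t(w,v)=\langle v,w\rangle+c(w,v),\qquad c(w,v)=\sqrt{1-\|w\|^2+\langle v,w\rangle^2}.$$
We have $|t-1|\le r$ and $\frac12\le c\le1$. Put
$$q\triangleq\nabla_wt=\frac{tv-w}{c},\qquad\omega(w,v)\triangleq nt^{n-1}q.$$
In polar coordinates, $f_1(w)=n\,\mathbb E\int_0^{t(w,v)}f(\tau v)\tau^{n-1}d\tau$. Differentiating this identity for $f$ minus any constant $\bar f$ gives
$$\nabla f_1(w)=\mathbb E\big[(f(t(w,v)v)-\bar f)\,\omega(w,v)\big].\tag{3.1}$$
Hence values along one family of rays determine the gradient at every $w$.

We measure vectors in the norm
$$|z|_v\triangleq\big(\|z-\langle v,z\rangle v\|^2+\langle v,z\rangle^2/n\big)^{1/2}\le\|z\|.$$
For a unit vector $a$, the Cauchy–Schwarz inequality gives
$$|\langle a,z\rangle|\le\zeta_a|z|_v,\qquad\zeta_a\triangleq(1+n\langle a,v\rangle^2)^{1/2}.\tag{3.2}$$
By Lemma 2.1(i), $\mathbb Ee^{p\zeta_a}$ is bounded by a constant depending only on $p$.

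**Lemma 3.2 (Moments of the weight).** For $w,w'\in r\mathbb B$,
$$\big\||\omega(w,v)|_v\big\|_8\le C_\kappa\sqrt n,\qquad\big\||\omega(w,v)-\omega(w',v)|_v\big\|_8\le C_\kappa n\|w-w'\|.$$

*Proof.* Let $Y=e^{n|\langle v,w\rangle|}$. Since $0<t\le1+\langle v,w\rangle$, we have $t^i\le Y$ for $0\le i\le n$. Lemma 2.1(i) gives $\mathbb EY^p\le2e^{p^2\kappa^2/2}$. Since $|v|_v=n^{-1/2}$, we have $|q|_v\le(3+2\kappa)/\sqrt n$. This proves the first bound.

Let $\partial_e$ denote differentiation in $w$ along a unit vector $e$. Then $|\partial_et|\le\|q\|=1/c\le2$ and $|\partial_ec|\le3$. Therefore
$$\partial_eq=\big((\partial_et)v-e-(\partial_ec)q\big)/c$$
has norm at most $C$. By (3.2), we also have $|\partial_et|\le\zeta_e|q|_v$. Consequently,
$$|\partial_e\omega|_v=\big|n(n-1)t^{n-2}(\partial_et)q+nt^{n-1}\partial_eq\big|_v\le C(1+\kappa)^2n\,\zeta_eY.$$
The right side has $L^8$ norm at most $C_\kappa n$. Integrate along the segment from $w$ to $w'$ and use Minkowski's inequality. ∎

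*Sampling a ray.* For $j\ge0$, let $h_j=2^{-j}r$ and $\Gamma_j=\{1+ih_j:i\in\mathbb Z,\ |i|\le2^j\}$. A *ray of level $j$* is sampled by drawing independent uniform $v,v'\in\mathbb S$ and making $2^{j+1}+1$ oracle calls. Their answers define $\psi:\Gamma_j\to\mathbb R$ through
$$\psi(1)=\tilde f(v,\xi')-\tilde f(v',\xi'),\qquad\psi(\tau+h_j)-\psi(\tau)=\tilde f((\tau+h_j)v,\xi_\tau)-\tilde f(\tau v,\xi_\tau).$$
All queried points lie in $\frac54\mathbb B$, and each sample is used at just two points. Let $\bar f=\mathbb Ef(v')$. For $\tau,\tau'\in\Gamma_j$, telescoping and Minkowski's inequality give
$$\mathbb E[\psi(\tau)\mid v]=f(\tau v)-\bar f,\qquad\mathbb E[(\psi(\tau)-\psi(\tau'))^2\mid v]^{1/2}\le L_0|\tau-\tau'|.\tag{3.3}$$

*Rounding.* For $w\in r\mathbb B$, obtain $w_j$ by rounding each coordinate toward zero to a multiple of $h_j/\sqrt n$. Then $w_j\in r\mathbb B$, $\|w-w_j\|\le h_j$, and $w_j$ determines $w_{j-1}$. The integer vector $\sqrt nw_j/h_j$ has $\ell_1$ norm at most $2^jn$. So the number of possible values of $w_j$ is at most
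$$2^n\binom{(2^j+1)n}{n}\le e^{(j+3)n}.\tag{3.4}$$
Let $t_j$ be the largest point of $\Gamma_j$ not exceeding $t(w_j,v)$. As $\|q\|\le2$, we have $|t_j-t(w,v)|\le3h_j$. Since $\Gamma_{j-1}\subset\Gamma_j$, one ray of level $j$ defines, for every $w\in r\mathbb B$,
$$Z_j(w)\triangleq\psi(t_j)\,\omega(w_j,v)-\psi(t_{j-1})\,\omega(w_{j-1},v).$$
The second term is omitted when $j=0$. Note that $Z_j(w)$ depends on $w$ only through $w_j$.

**Lemma 3.3 (Bias and moment properties of $Z_j$).** There is an absolute constant $C_0\ge1$ such that, with $A\triangleq C_0e^{C_0\kappa^2}$ and $s_j\triangleq2^{-j}AL_0$, the following hold for all $w\in r\mathbb B$.

(i) $\mathbb E\big[|Z_j(w)|_v^2\,\zeta_a^2e^{\zeta_a}\big]\le s_j^2$ for every unit vector $a$.

(ii) $\big\|\nabla f_1(w)-\sum_{j=0}^J\mathbb EZ_j(w)\big\|\le s_J$ for every $J\ge0$.

*Proof.* (i) Let $b(v)=\mathbb E[\psi(1)^2\mid v]^{1/2}$. Minkowski's integral inequality and Lemma 2.1(ii) give
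$$\|b\|_8^2\le\mathbb E_\xi\big\|\tilde f(v,\xi)-\tilde f(v',\xi)\big\|^2_{L^8(v,v')}\le CL_0^2/n.$$
Let $\sigma_j(v)=\mathbb E[|Z_j(w)|_v^2\mid v]^{1/2}$. For $j\ge1$, we have $|t_j-t_{j-1}|\le9h_j$, so (3.3) yields
$$\sigma_j(v)\le9h_jL_0|\omega(w_j,v)|_v+(b(v)+rL_0)\,|\omega(w_j,v)-\omega(w_{j-1},v)|_v.$$
Likewise, $\sigma_0(v)\le(b(v)+rL_0)|\omega(w_0,v)|_v$. Now $\|w_j-w_{j-1}\|\le3h_j$ and $\sqrt nh_j=\kappa2^{-j}$. Hölder's inequality and Lemma 3.2 therefore give $\|\sigma_j\|_4\le C_\kappa L_02^{-j}$. The expectation in (i) is at most $\|\sigma_j\|_4^2\,\|\zeta_a^2e^{\zeta_a}\|_2$, and the claim follows.

(ii) By (3.3), the sum telescopes to $\mathbb E[(f(t_Jv)-\bar f)\omega(w_J,v)]$. As $J\to\infty$, this tends to (3.1) by bounded convergence. By (i) and (3.2), $\|\mathbb EZ_j(w)\|\le s_j$. Finally, $\sum_{j>J}s_j=s_J$. ∎

*The model.* Given an accuracy $\alpha\in(0,L_0]$ and a confidence parameter $\nu\ge n$, set
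$$J=\Big\lceil\log_2\frac{2AL_0}{\alpha}\Big\rceil,\qquad N_j=\Big\lceil\nu\Big(\frac{250AL_0}{\alpha}\Big)^22^{-3j/2}\Big\rceil,\qquad\nu_j=(j+5)\nu,\qquad M_j=s_j\sqrt{N_j/\nu_j}.$$
In a single round, sample $N_j$ independent rays of each level $j\le J$. With $v_{j,i}$ and $Z_{j,i}$ belonging to the $i$th ray of level $j$, define
$$\hat g(w)\triangleq\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}Z_{j,i}(w)\min\Big\{1,\frac{M_j}{|Z_{j,i}(w)|_{v_{j,i}}}\Big\}.\tag{3.5}$$

**Proposition 3.4 (Uniform accuracy from one round).** The model (3.5) uses $\mathcal O(\nu A^2L_0^2/\alpha^2)$ oracle calls. Its error $E\triangleq\sup_{\|w\|\le r}\|\hat g(w)-\nabla f_1(w)\|$ satisfies
$$\mathbb P[E>\lambda\alpha]\le e^{-\lambda\nu}\quad\text{for all }\lambda\ge1.$$
In particular, $\mathbb E[E]\le2\alpha$.

*Proof.* The number of calls is at most
$$\sum_{j\le J}3\cdot2^jN_j\le C\nu(AL_0/\alpha)^2\sum_{j\ge0}2^{-j/2}+6\cdot2^J,$$
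which has the stated order.

Fix $j$, $w$, and a unit vector $a$. Write $Z=Z_j(w)$, let $\bar Z$ be its clipped version in (3.5), and put $X=\langle a,\bar Z\rangle/M_j$. By (3.2),
$$|X|\le\zeta_a\min\{1,|Z|_v/M_j\},\qquad|\langle a,Z-\bar Z\rangle|\le\zeta_a(|Z|_v-M_j)_+\le\frac{\zeta_a|Z|_v^2}{4M_j}.$$
Using $e^X\le1+X+\frac12X^2e^{|X|}$ and Lemma 3.3(i), we obtain
$$\ln\mathbb Ee^X\le\mathbb EX+\frac{s_j^2}{2M_j^2}\le\frac{\langle a,\mathbb EZ\rangle}{M_j}+\frac{s_j^2}{M_j^2}.$$
Let $\hat g^{(j)}$ be the $j$th average in (3.5). By Chernoff's bound, except with probability $e^{-2\lambda\nu_j}$,
$$\langle a,\hat g^{(j)}(w)-\mathbb EZ\rangle\le\frac{s_j^2}{M_j}+\frac{2\lambda\nu_jM_j}{N_j}\le3\lambda s_j\sqrt{\nu_j/N_j}.$$

Take a union bound over the values of $w_j$ and over $a$ in a $\frac12$-net of $\mathbb S$. By (3.4), there are at most $5^ne^{(j+3)n}\le e^{\nu_j}$ pairs. Hence, except with probability $e^{-\lambda\nu_j}$,
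$$\sup_{\|w\|\le r}\|\hat g^{(j)}(w)-\mathbb EZ_j(w)\|\le6\lambda s_j\sqrt{\nu_j/N_j}\le\frac{6\lambda\alpha}{250}\sqrt{j+5}\;2^{-j/4}.$$
Since $\sum_{j\ge0}\sqrt{j+5}\,2^{-j/4}<20.2$, these errors sum to at most $\lambda\alpha/2$. The failure probabilities sum to at most $e^{-\lambda\nu}$. The remaining bias is at most $s_J\le\alpha/2$ by Lemma 3.3(ii). Integrating the tail gives the bound on the mean. ∎

### 3.2. Convergence and rate analysis

We return to the original coordinates. Each step is shortened to length at most $\gamma\alpha$, so that a fixed number of steps stays inside the ball on which the model is valid.

> **Algorithm 1 (MLG-ZO).**
>
> **Input:** $x_0,\epsilon,\kappa,\nu$. Set $\alpha=\epsilon/12$, $m=\lfloor r\eta/(\gamma\alpha)\rfloor$, and $K=\lceil6\Delta/(r\eta\epsilon)\rceil$.
>
> **For** $k=0,\dots,K-1$:
> 1. In one round, build the model (3.5) of $\nabla f_\eta$ on $x_k+r\eta\mathbb B$. Call it $\hat g_k$.
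> 2. Set $y_{k,0}=x_k$. For $i=0,\dots,m-1$, without further oracle calls, compute
> $$z_{k,i}=\Pi_{\mathcal X}[y_{k,i}-\gamma\hat g_k(y_{k,i})],\qquad\hat G_{k,i}=(y_{k,i}-z_{k,i})/\gamma,$$
> $$y_{k,i+1}=y_{k,i}-\gamma\min\{1,\alpha/\|\hat G_{k,i}\|\}\,\hat G_{k,i}.$$
> 3. Set $x_{k+1}=y_{k,m}$.
>
> **Return** one of the points $z_{k,i}$, as specified in Theorem 3.5.

**Theorem 3.5 (Rate and complexity statements for MLG-ZO).** Let Assumption 3.1 hold, and let $0<\epsilon\le\min\{L_0,\Delta/\eta\}$, $\kappa\in[\frac14,\frac14\sqrt n]$, and $\nu\ge n$.

**(a) [Complexity]** Algorithm 1 uses
$$\mathcal O\Big(\frac{\sqrt n\,\Delta}{\kappa\eta\epsilon}\Big)\text{ rounds},\qquad\mathcal O\Big(\frac{e^{C\kappa^2}\nu L_0^2}{\epsilon^2}\Big)\text{ calls per round},\qquad\mathcal O\Big(\frac{\sqrt nL_0\Delta}{\eta\epsilon^2}\Big)\text{ projections}.$$
For $\kappa=\frac14$ and $\nu=n$, the total number of evaluations is $\mathcal O(n^{3/2}L_0^2\Delta\,\eta^{-1}\epsilon^{-3})$.

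**(b) [Expectation]** If $\hat x$ is drawn uniformly from the points $z_{k,i}$, then $\hat x\in\mathcal X$ and, for every $\beta>0$,
$$\mathbb E\|G_{\eta,\beta}(\hat x)\|\le\mathbb E[S_\eta(\hat x)]\le\epsilon.$$

**(c) [High probability]** Let $p\in(0,1)$ and suppose also that $\nu\ge\ln(K/p)$. If $\hat x$ is the point $z_{k,i}$ with the smallest $\|\hat G_{k,i}\|$, then $S_\eta(\hat x)\le\epsilon$ with probability at least $1-p$.

*Proof.* (a) We have $m=\lfloor24\kappa L_0/\epsilon\rfloor\ge6$ and $K\le7\Delta/(r\eta\epsilon)$. There are $K$ rounds and $Km$ projections. Proposition 3.4 bounds the calls.

(b) Each $y_{k,i+1}$ lies on the segment from $y_{k,i}$ to $z_{k,i}$, and so is feasible. Moreover, $\|y_{k,i}-x_k\|\le m\gamma\alpha\le r\eta$. Let $E_k$ be the uniform error of $\hat g_k$.

Fix $(k,i)$, drop the indices, and let $y'$ be the next iterate and $\theta=\min\{1,\alpha/\|\hat G\|\}$. The projection inequality gives $\langle\hat g_k(y),\hat G\rangle\ge\|\hat G\|^2$. Since $\theta\|\hat G\|\le\alpha$ and $L_\eta\gamma=\frac12$, the descent lemma gives
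$$f_\eta(y')\le f_\eta(y)-\gamma\theta\|\hat G\|^2+\gamma\alpha E_k+\gamma\alpha^2/4.$$
Also $\theta\|\hat G\|^2=\min\{\|\hat G\|^2,\alpha\|\hat G\|\}\ge\alpha\|\hat G\|-\alpha^2/4$. Thus
$$\|\hat G\|\le\frac{f_\eta(y)-f_\eta(y')}{\gamma\alpha}+E_k+\frac\alpha2.$$
Average over all steps and use $Km\gamma\alpha\ge Kr\eta/2\ge3\Delta/\epsilon$. On every sample path,
$$\frac1{Km}\sum_{k,i}\|\hat G_{k,i}\|\le\frac\epsilon3+\frac1K\sum_kE_k+\frac\alpha2.\tag{3.6}$$
By Lemma 2.4(ii),
$$S_\eta(z_{k,i})\le\tfrac32\|\hat G_{k,i}\|+E_k.\tag{3.7}$$
Proposition 3.4, applied conditionally on the earlier rounds, gives $\mathbb E[E_k]\le2\alpha$. Hence $\mathbb E[S_\eta(\hat x)]\le\epsilon/2+5\alpha+\frac34\alpha\le\epsilon$. Lemma 2.4(i) gives the remaining inequality.

(c) With probability at least $1-Ke^{-\nu}\ge1-p$, every $E_k$ is at most $\alpha$. Then (3.6) and (3.7) give $S_\eta(\hat x)\le\epsilon/2+\frac{13}4\alpha\le\epsilon$. ∎

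**Remark 3.6 (Commentary on Theorem 3.5).**

(i) If $\frac45\eta_0<\eta\le\eta_0$, compose $\tilde f(\cdot,\xi)$ with the projection onto $\mathcal X+\eta\mathbb B$. This changes neither $f_\eta$ nor $\nabla f_\eta$ on $\mathcal X$. The bounds on rounds and evaluations persist, but each evaluation then costs one extra projection.

(ii) Run part (c) from $x_0$ with accuracy $2^{-s}\epsilon$ and $p=2^{-s}$, for $s=1,2,\dots$. By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed. The latest output after $R$ rounds therefore has residual $\mathcal O(\sqrt n\Delta/(\eta R))$ for all large $R$, almost surely.

(iii) Each inner step reweights the stored batch, at a cost of $\mathcal O(n\sum_jN_j)$ arithmetic operations. The method saves rounds, not arithmetic.

## 4. Lower bounds on rounds and projections

The algorithms in this section may be randomized and may query anywhere in $\mathbb R^n$. Auxiliary symbols from Section 3 are reassigned.

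### 4.1. A recursive hard function

Fix integers $J,d\ge1$. Take a complete binary tree with leaves at height $1$ and root at height $J$. Number its $T=2^J-1$ nodes in post-order: left subtree, right subtree, then the parent. The root is node $T$.

A vector $y\in\mathbb R^{2Jd}$ is split into blocks $y_b\in\mathbb R^d$, indexed by $b=(j,s)\in\{1,\dots,J\}\times\{0,1\}$, and we write $j_b=j$. A node $a$ of height $j$ uses the block $b(a)=(j,1)$ if it is a right child, and $b(a)=(j,0)$ otherwise. Let $\mathcal Y=\{y:\|y_b\|\le1\text{ for all }b\}$.

Let $\mathcal P$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances greater than $\frac12$. The caps $\{z:\langle z,p\rangle\ge\frac78\}$, $p\in\mathcal P$, cover the sphere, so Lemma 2.1(i) gives $|\mathcal P|\ge e^{d/3}$. Each node $a$ receives an independent uniform *key* $p_a\in\mathcal P$. Let $D_a(y)=\|y_{b(a)}-p_a\|$, and set
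$$W_j=\frac{2^jj}{j+1},\qquad\theta_j=\frac{2^{j-1}}{j(j+1)},\qquad\delta_j=\frac1{200j(j+1)}.$$
Then $W_0=0$, $W_j=2W_{j-1}+2\theta_j$, and $\max_{i\le j}\theta_i\le\frac32\theta_j$.

For a node $a$ of height $j$ with left child $a'$ and right child $a''$, define
$$P_a=2^{j+2}(1-5D_a),\qquad R_a=2W_{j-1}+\theta_j(1-D_a/3)_+,$$
$$\Phi_a=\max\big\{P_a,\ \min\{\Phi_{a'},\ W_{j-1}+\Phi_{a''},\ R_a\}\big\}.\tag{4.1}$$
For a leaf, $\Phi_a=\max\{P_a,R_a\}$. Let $\Phi=\Phi_T$. The ramp $R_a$ leads to the key of $a$, but becomes visible only after the keys of both children have been found. By induction,
$$0\le\Phi_a\le\max\{P_a,\ W_j-\theta_j\}\le2^{j+2}.\tag{4.2}$$

**Proposition 4.1 (Properties of $\Phi$).**

(i) If $a$ has height $j$, then $|\Phi_a(y)-\Phi_a(z)|\le20\max_{b:\,j_b\le j}2^{j_b}\|y_b-z_b\|$.

(ii) For each $i\le T$, there is a function $\Phi^{(i)}$, determined by $p_1,\dots,p_i$, such that $\Phi(y)=\Phi^{(i)}(y)$ whenever $D_a(y)\ge\frac15$ for all $a\ge i$.

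(iii) Let $y\in\mathcal Y$ satisfy $D_T(y)\ge\frac1{10}$, and let $U=\{z:\|z_b-y_b\|\le\delta_{j_b}\text{ for all }b\}$. There is a vector $e$ such that $y+se\in\mathcal Y$ for small $s\ge0$, $\|e_b\|\le72/\theta_{j_b}$ for all $b$, and
$$\langle\nabla\Phi(z),e\rangle\ge1\quad\text{for almost every }z\in U.$$

*Proof.* (i) The bound holds for each $P_c$ and $R_c$ in the subtree of $a$. It is preserved by maxima, minima, and the addition of constants.

(ii) The function $\Phi_i$ involves only keys numbered at most $i$. Move from $i$ toward the root. Let $a$ be a proper ancestor of $i$, of height $j$, and let $c\ge i$ be its child on this path. The hypothesis gives $P_a,P_c\le0$, so $\Phi_c\le W_{j-1}$ by (4.2).

If $c=a'$, then (4.1) reduces to $\Phi_a=\Phi_c$. If $c=a''$, it reduces to $\Phi_a=\min\{\Phi_{a'},W_{j-1}+\Phi_c\}$, and the whole subtree of $a'$ precedes $i$. These reduced formulas define $\Phi^{(i)}$.

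(iii) Call a node $a$ *far* if $D_a\ge\frac1{10}$ somewhere on $U$. We prove the following claim by induction on the height $j$.

*If $a$ is far, there is a set of far nodes in its subtree, using pairwise distinct blocks, such that $\Phi_a$ is obtained on $U$ from their functions $P_c,R_c$ by maxima, minima, and the addition of constants.*

This is clear for a leaf. A child $c$ that is not far satisfies $\Phi_c\ge P_c>2^j>R_a$ on $U$, so it can be deleted from the minimum in (4.1). If $\Phi_{a'}<W_{j-1}$ throughout $U$, the right child can be deleted. If at most one child remains after these deletions, the claim follows by induction.

Otherwise, both children are far and $\Phi_{a'}\ge W_{j-1}$ somewhere on $U$. By (i), the oscillation of $\Phi_{a'}$ on $U$ is at most
$$40\max_{i\le j-1}2^i\delta_i=\tfrac25\max_{i\le j-1}\theta_i<\theta_{j-1}.$$
So $\Phi_{a'}>W_{j-1}-\theta_{j-1}$ on $U$, and (4.2) forces $\Phi_{a'}=P_{a'}$ there. The blocks of $a$ and $a'$ are not used in the subtree of $a''$. Applying the induction hypothesis to $a''$ proves the claim.

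Now apply the claim to the root. For each selected node $c$, with block $b$ and height $j$, set $e_b=36(p_c-y_b)/\theta_j$. Set the other blocks of $e$ to zero. The feasibility and norm conditions hold.

On $U$, we have $\frac1{10}-2\delta_j\le D_c<3$. So $P_c$ and $R_c$ are smooth there, and each has the form $\text{const}-\lambda D_c$ with $\lambda\ge\theta_j/3$. Furthermore,
$$\langle-\nabla_bD_c(z),\,p_c-y_b\rangle\ge D_c(z)-\delta_j\ge\tfrac1{10}-\tfrac3{400}\ge\tfrac1{12}.$$
Each selected function therefore increases at rate at least $1$ along $e$ in $U$. Maxima and minima inherit this property. ∎

We embed $\Phi$ in $\mathbb R^n$ by splitting the first $2Jd$ coordinates of $x$ into blocks $x_b$ and setting $y(x)_b=x_b/\rho_{j_b}$, for scales $\rho_j>0$ chosen later. Say that $x$ *points at* the node $a$ if the ray $\{sx_{b(a)}:s\ge0\}$ comes within distance $\frac14$ of $p_a$.

Two unit vectors within $\frac14$ of one ray each make an angle at most $\arcsin\frac14$ with it, so they are within $\frac12$ of each other. Hence a fixed $x$ points at a given node with probability at most $e^{-d/3}$.

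**Lemma 4.2 (One key per round).** Consider a family of instances indexed by the keys, with $f$ being $L_0$-Lipschitz on $\mathbb R^n$. Suppose that an algorithm learns about the keys only through an oracle, and that the following hold.

(a) For each $i$, there is a map $O_i$, determined by $p_1,\dots,p_i$, such that the reply to $x$ is $O_i(x)$ whenever $x$ points at no node $a\ge i$.

(b) $S_\eta(x)\ge4\epsilon$ for every $x\in\mathcal X$ with $D_T(y(x))\ge\frac1{10}$.

(c) $e^{d/3}\ge2QT^2$ and $\rho_J\ge20\gamma\epsilon$.

If the algorithm uses fewer than $T$ rounds of at most $Q$ queries, then for some keys its output satisfies $\mathbb E\|G_{\eta,1/\gamma}(\hat x)\|>\epsilon$.

*Proof.* Regard the output as a query in round $T$. Consider the simulated run in which round $i$ is answered by $O_i$. Its queries in round $i$ are independent of $p_i,\dots,p_T$. With probability at least $1-QT^2e^{-d/3}\ge\frac12$, no query in any round $i$ points at a node $a\ge i$. On this event, the simulated and true runs coincide by (a), and $D_T(y(\hat x))>\frac14$.

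Suppose that, on this event, $\|G_{\eta,1/\gamma}(\hat x)\|\le2\epsilon$. Then $x^+=\Pi_{\mathcal X}[\hat x-\gamma\nabla f_\eta(\hat x)]$ lies within $2\gamma\epsilon\le\rho_J/10$ of $\hat x$, so $D_T(y(x^+))\ge\frac1{10}$. But Lemma 2.4(ii) gives $S_\eta(x^+)\le3\epsilon$, contradicting (b).

The residual thus exceeds $2\epsilon$ with probability at least $\frac12$. Averaging over the keys completes the proof. ∎

Below, we write $\varrho\triangleq6\eta\sqrt{d/n}$. An algorithm is *$\epsilon$-accurate* if $\mathbb E\|G_{\eta,1/\gamma}(\hat x)\|\le\epsilon$ on every instance satisfying Assumption 3.1 with the given $n,L_0,\Delta,\eta$.

### 4.2. Sampling rounds

**Theorem 4.3 (Lower bound on rounds).** There is an absolute constant $C$ with the following property. Let $\Lambda=\sqrt n\Delta/(\eta\epsilon)$, and suppose that
$$\Delta\ge C\eta\epsilon,\qquad Q\ge\Lambda,\qquad n\ge C\ln Q\,\ln\Lambda,\qquad L_0\ge C\epsilon\ln^3\Lambda.$$
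Then every $\epsilon$-accurate algorithm that evaluates at most $Q$ points per round needs at least
$$\frac1C\,\frac{\Delta}{\eta\epsilon}\sqrt{\frac n{\ln Q}}$$
rounds. This holds even if the evaluations are noiseless and $\mathcal X$ is known.

*Proof.* Let $d=\lceil C_1\ln Q\rceil$ for a large absolute constant $C_1$. Since $\inf_j\theta_j\delta_j/j>0$, there is an absolute constant $C_2\ge1$ such that the scales
$$\rho_j=C_2\varrho\,\theta_j/j$$
satisfy $\rho_j\delta_j\ge\varrho$ for every $j$. Put $\mu=1048\,C_2\epsilon\varrho$, and let $J$ be the largest integer with $\mu2^{J+2}\le\Delta$.

For $C$ large enough, the hypotheses give $J\ge1$, $2^J\le\Lambda$, and $2Jd\le n$. Also, $T$ is at least a constant multiple of $\Lambda/\sqrt{\ln Q}$. Define
$$f(x)=-\mu\Phi(y(x)),\qquad\mathcal X=\{x:y(x)\in\mathcal Y\},\qquad x_0=0.$$
By (4.2), $f$ takes values in $[-\Delta,0]$. By Proposition 4.1(i), its Lipschitz constant is at most $20\mu\max_{j\le J}2^j/\rho_j=\mathcal O(\epsilon J^3)$, which is at most $L_0$. So Assumption 3.1 holds.

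In Lemma 4.2, condition (a) follows from Proposition 4.1(ii). Condition (c) follows from $T\le Q$ and $\rho_J\ge400\varrho$.

For (b), take $e$ from Proposition 4.1(iii), and define $\hat e\in\mathbb R^n$ by $\hat e_b=\rho_{j_b}e_b$, with all other coordinates zero. It is tangent to $\mathcal X$ at $x$, and
$$\|\hat e\|\le72C_2\varrho\Big(2\sum_{j\ge1}j^{-2}\Big)^{1/2}\le131C_2\varrho=\frac{\mu}{8\epsilon}.$$
By Lemma 2.1(iii), $y(x+\eta u)\in U$ except with probability $2Je^{-d}$. On that event, $\langle\nabla f(x+\eta u),\hat e\rangle\le-\mu$ almost surely. Off it, the Lipschitz bound makes this quantity $\mathcal O(\mu J^3)$. By Lemma 2.2(i),
$$\langle\nabla f_\eta(x),\hat e\rangle\le-\mu+\mathcal O(\mu J^4e^{-d})\le-\mu/2,$$
because $J\le\log_2Q$ and $e^{-d}\le Q^{-C_1}$. Lemma 2.4(iii) now gives $S_\eta(x)\ge4\epsilon$. By Lemma 4.2, at least $T$ rounds are needed. ∎

**Corollary 4.4 (Optimal number of rounds).** Under the hypotheses of Theorem 4.3, with $C$ sufficiently large, suppose also that $Q\ge(CnL_0^2/\epsilon^2)^2$. Then the optimal number of rounds is
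$$\Theta\Big(\frac{\Delta}{\eta\epsilon}\sqrt{\frac n{\ln Q}}\Big).$$

*Proof.* Apply Theorem 3.5 with $\nu=n$ and $\kappa=c\sqrt{\ln Q}$. Choose the absolute constant $c>0$ so that the exponential factor in Theorem 3.5(a) is at most $\sqrt Q$. The hypotheses give $\frac14\le\kappa\le\frac14\sqrt n$, and each round evaluates at most $Q$ points. ∎

### 4.3. Projection steps

We now hide the keys in the feasible set rather than in the objective.

**Theorem 4.5 (Lower bound on projections).** There is an absolute constant $C$ with the following property. Let $\Lambda'=\sqrt nL_0\Delta/(\eta\epsilon^2)$, and suppose that
$$\Lambda'\ge C,\qquad n\ge C\ln^2\Lambda',\qquad L_0\ge C\epsilon\ln^7\Lambda'.$$
Then every $\epsilon$-accurate algorithm that accesses $\mathcal X$ only through $\Pi_{\mathcal X}$ needs at least $\Lambda'/(C\ln^{10}\Lambda')$ projections. This holds even if $f$ is known.

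*Proof.* **Parameters.** Let $\ell=\lceil\log_2\Lambda'\rceil$, and set
$$d=9\ell,\qquad B=10^5\ell^4,\qquad\rho=10^{10}\ell^7\epsilon\varrho/L_0,\qquad\rho_j=2^j\rho,\qquad\mu=5000\,\ell^{5/2}\epsilon\rho.$$
Let $J$ be the largest integer with $\mu2^{J+2}\le\Delta$. The ratio $\Delta/\mu$ is a small absolute constant times $\Lambda'/\ell^{10}$. For $C$ large enough, we therefore have $1\le J\le\ell$, $2Jd<n$, $\rho\le\varrho$, and $T\ge\Lambda'/(C\ln^{10}\Lambda')$. Condition (c) of Lemma 4.2 holds with $Q=1$.

**Smoothing $\Phi$.** Let $\bar\Phi$ be the spherical smoothing of $\Phi$ in $\mathbb R^{2Jd}$ with radius $\delta_\ell$. Its gradient is Lipschitz, so it has a symmetric Hessian almost everywhere. By Lemma 2.2(ii), Proposition 4.1(i), and symmetry, the $(b,b')$ block of the Hessian has norm at most
$$\frac{20\sqrt{2Jd}}{\delta_\ell}\min\{2^{j_b},2^{j_{b'}}\}\le\frac{20\sqrt{2Jd}}{\delta_\ell}\,2^{(j_b+j_{b'})/2}.$$
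The Cauchy–Schwarz inequality over the $2J$ blocks gives
$$h^\top\nabla^2\bar\Phi\,h\le B\sum_b2^{j_b}\|h_b\|^2.\tag{4.3}$$

**The instance.** Put $c_j=\mu B2^j/\rho_j^2$. For a block $b$ of height $j$, let $q_b$ be the convex function on $\mathbb R^d$ with $q_b(0)=0$ and
$$\nabla q_b(z)=2c_j\,\Pi_{(\rho_j+\varrho)\mathbb B}[z].$$
The function $q(x)=\sum_bq_b(x_b)$ has Lipschitz constant at most $4\sqrt{2\ell}\,\mu B\varrho/\rho^2\le L_0/2$.

Its smoothing has the form $q_\eta(x)=\sum_b\bar q_b(x_b)$, where each $\bar q_b$ is convex and radial. With probability at least $\frac12$, we have $\|\eta u_b\|\le\varrho$, and then $q_b(\cdot+\eta u_b)$ is $2c_j$-strongly convex on $\rho_j\mathbb B$. So $\bar q_b$ is $c_j$-strongly convex there. By (4.3),
$$H(x)\triangleq q_\eta(x)-\mu\bar\Phi(y(x))$$
is convex on $\{x:y(x)\in\mathcal Y\}$. It is $C^1$, and it is $L_0$-Lipschitz because $20\mu/\rho\le L_0/2$.

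Let $\tau$ denote the last coordinate of $x$, on which $H$ does not depend. Define
$$f(x)=\tfrac12L_0\tau-q(x),\qquad\mathcal X=\{x:y(x)\in\mathcal Y,\ H(x)\le\tfrac12L_0\tau\}.$$
The function $f$ is $L_0$-Lipschitz and independent of the keys. The set $\mathcal X$ is closed and convex, and on it
$$f_\eta(x)=\big(\tfrac12L_0\tau-H(x)\big)-\mu\bar\Phi(y(x))\ge-\Delta.\tag{4.4}$$
Let $x_0$ have $\tau=2q_\eta(0)/L_0$ and all other coordinates zero. It is feasible for all keys, and $f_\eta(x_0)=0$. Thus Assumption 3.1 holds.

**Condition (b).** Take $e$ from Proposition 4.1(iii), and set $\hat e_b=\rho_{j_b}e_b$. Then $\|\hat e\|\le408\,\ell^{5/2}\rho$. Move the blocks of $x$ along $\hat e$, adjusting $\tau$ to keep the bracket in (4.4) constant. This gives a feasible curve whose initial velocity has norm at most $3\|\hat e\|$.

The ball of radius $\delta_\ell$ around $y(x)$ lies in $U$. Hence the initial derivative of $f_\eta$ along the curve is $-\mu\langle\nabla\bar\Phi(y(x)),e\rangle\le-\mu$. By Lemma 2.4(iii),
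$$S_\eta(x)\ge\frac{\mu}{1224\,\ell^{5/2}\rho}\ge4\epsilon.$$

**Condition (a).** Let $x=\Pi_{\mathcal X}[\tilde x]$ and $y=y(x)$. The active constraints have linearly independent gradients. So there are multipliers $\sigma,\sigma_b\ge0$ with
$$\tilde x_b-x_b=\sigma\nabla_bH(x)+\sigma_bx_b.$$
Fix a block $b$ of height $j$. By radial symmetry and strong convexity, $\nabla\bar q_b(x_b)=c\,x_b$ for some $c\ge c_j$. Therefore
$$(1+\sigma_b+\sigma c)\,x_b=\tilde x_b+\sigma\mu\nabla_b\bar\Phi(y)/\rho_j.$$
Since $\|\nabla_b\bar\Phi\|\le20\cdot2^j$, the block $y_b$ lies within $20\cdot2^j\mu/(c_j\rho_j^2)=20/B$ of the ray through $\tilde x_b$.

Now take two key assignments that agree on $p_1,\dots,p_i$ and for each of which $\tilde x$ points at no node $a\ge i$. Let $x$ be the projection for the first assignment. For both assignments and all $a\ge i$,
$$D_a(y)>\tfrac14-20/B>\tfrac15+2\delta_\ell.$$
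By Proposition 4.1(ii), the two functions $\bar\Phi$ agree near $y$, so the two feasible sets agree near $x$. A locally nearest point of a convex set is its nearest point. Hence $x$ is also the projection for the second assignment, and (a) holds.

Lemma 4.2 now shows that at least $T$ projections are needed. ∎

## 5. Concluding remarks

VRG-ZO and its successors for the smoothed residual sample once per projection, but the two operations have different complexities. MLG-ZO needs $\mathcal O(\sqrt n\,\Delta\eta^{-1}\epsilon^{-1})$ sampling rounds and $\mathcal O(\sqrt nL_0\Delta\eta^{-1}\epsilon^{-2})$ projections. Under the conditions of Section 4, neither count can be reduced by more than a polylogarithmic factor with polynomial batch sizes. For large batches, the optimal number of rounds is determined up to a constant.

The evaluation bound $\mathcal O(n^{3/2}L_0^2\Delta\eta^{-1}\epsilon^{-3})$ improves on [1] and matches [6]; we do not claim to improve on the latter. At that evaluation count, a factor $\sqrt{\ln Q}$ remains between our upper and lower bounds on rounds.
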